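\documentclass[runningheads, envcountsame, a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{microtype}

\newcommand{\BO}[1]{{\mathcal O}\left(#1\right)}
\newcommand{\TilO}[1]{\tilde{\mathcal O}\left(#1\right)}
\newcommand{\E}[1]{\textrm{\bf E}\left[#1\right]}
\renewcommand{\Pr}[1]{\textrm{\bf Pr}\left[#1\right]}
\newcommand{\bq}{\mathbf q}
\newcommand{\bx}{\mathbf x}
\newcommand{\Top}{\mathcal T}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\optp}{\mathrm{OPT}_{\mathrm{pt}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Instance-Optimal Wedge Sampling for Budgeted Maximum Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Instance-Optimal Wedge Sampling for Budgeted MIPS}
\institute{}
\maketitle

\begin{abstract}
Wedge sampling, diamond sampling, dWedge, Greedy-MIPS and the Threshold Algorithm all answer top-$k$ maximum inner product search (MIPS) from $d$ coordinate lists.
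We show that a shifted form of wedge sampling nearly matches, on \emph{every} input, the best algorithm on these lists, even one that is tailored to the input and may err with constant probability.
Let $k$ and the failure probability be constant.
First, if this algorithm needs $\opt$ probes, we reach relative error $\eps$ in time $\BO{\eps^{-1}\log d\log\log d}\cdot\opt$, plus $\TilO{d}$ per top point.
Second, if cost is the number of points accessed, we solve exact top-$k$ MIPS on arbitrary real inputs within a factor $\BO{\log d}$ of the optimum.
Earlier ratios for general inputs were at least linear in $d$, and held only against algorithms that never err.
We prove that the second ratio is optimal, that the first is optimal up to the $\log\log d$ factor for $d^{-1/3}\le\eps\le1/4$, and that every deterministic algorithm loses a factor $\Omega(d)$.

\keywords{Budgeted Maximum Inner Product Search \and Sampling \and Instance Optimality}
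\end{abstract}

\section{Introduction}

In top-$k$ maximum inner product search (MIPS), we preprocess points $\bx_1,\ldots,\bx_n\in\mathbb R^d$ so that, for a query $\bq\in\mathbb R^d$, we can quickly find the $k$ largest of the values
$$\bx_i\cdot\bq=\sum_{j=1}^d q_jx_{ij}\enspace.$$
This is the retrieval step of many recommender systems and search engines.
Such systems rebuild their index often and have a deadline for each query.
The \emph{budgeted} version of the problem~\cite{Yu17,LP} models both constraints.
Lorenzen and Pham~\cite{LP} ask for the best approximate answer that can be given within a budget of operations, after $\TilO{dn}$ preprocessing time.

The standard index with this construction time keeps one sorted list per coordinate.
Wedge sampling~\cite{Wedge}, diamond sampling~\cite{Diamond}, Greedy-MIPS~\cite{Yu17}, dWedge~\cite{LP}, bandit methods~\cite{Liu19} and the Threshold Algorithm~\cite{FLN} can all be run on it.
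They differ in which entries they spend the budget on, and which of them wins depends on the data and the query.
This work answers the following question:

\medskip

{\em Is there one way to spend the budget that is nearly the best possible on this index, for every data set and every query, even when $d$ is large?}

\medskip

We use the notion of \emph{instance optimality} of Fagin, Lotem and Naor~\cite{FLN}.
For a given input, $\opt$ is the least expected number of index probes made on that input by any bounded-error algorithm.
This competitor must be correct on all inputs, but it may be designed to be fast on the given one.
The factor by which an algorithm can exceed such a benchmark, up to an additive term, is its \emph{optimality ratio}.

\subsection{Prior art on searching coordinate lists and its limits}

Existing analyses of sampling give a sufficient budget.
On non-negative inputs, wedge sampling separates inner products $\tau_1>\tau_2$ with $\BO{z\log n/(\sqrt{\tau_1}-\sqrt{\tau_2})^2}$ samples, where $z$ is the sum of all inner products~\cite{LP}.
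This improves on the bound for diamond sampling.
Signed inputs have been analyzed under distributional assumptions~\cite{Ding19}.
Lorenzen and Pham suggest shifting the columns to remove the signs, and leave this direction open.
None of these bounds says that the budget is needed on the input at hand, and wedge sampling can be worse than $\opt$ by a factor $\Omega(n/d)$.

The Threshold Algorithm and its variants are instance optimal among algorithms that never err~\cite{FLN}.
The ratio of the Threshold Algorithm is $d^2$ at unit access costs, and those of its variants are at least linear in $d$.
For vectors with hundreds of coordinates, such guarantees say little.
Li et al.~\cite{Li19} remove the factor $d$ from the list scanning phase of threshold queries when the lists are nearly convex.
Histogram-based scheduling~\cite{Bast06} and probabilistic pruning~\cite{Theobald04} rely on statistical predictions of the scores.
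Huang et al.~\cite{Huang11} prove instance optimality for distributed frequency estimation within a class of one-round sampling rules.

To compete with sampling, the benchmark must allow errors.
It then becomes a randomized certificate complexity~\cite{Aaronson08,GKN20}, which can be smaller than the error-free benchmark by a factor $\Omega(d)$.
Such benchmarks are hard to meet because the competitor only has to test that the input is the one it expects.
Already for estimating a mean, such a test takes $1/\eps$ samples while estimation takes $1/\eps^2$~\cite{NRTT24}.
We know of no earlier ratio sublinear in $d$ for top-$k$ search on general inputs.

\subsection{Our contribution}

We determine the optimality ratio of top-$k$ MIPS on coordinate lists for two cost measures.
For this summary, let $k$ and the failure probability be constant.
\begin{enumerate}
\item We propose \emph{sWedge}, which subtracts from each list its $m$th largest value and wedge samples what is left, for geometrically decreasing $m$.
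It reaches relative error $\eps$ in time $\BO{\min(d,1/\eps)\log d\log\log d}\cdot\opt$, plus $\TilO{d}$ per top point (Theorem~\ref{thm:time}).
It needs to know neither $\eps$ nor $\opt$, and it reports a bound on its own error.
On signed inputs, the error is relative to the scores after each column is shifted to have minimum zero.

\item When cost is the number of points accessed, we propose \emph{pWedge}.
It solves \emph{exact} top-$k$ MIPS on arbitrary real inputs with optimality ratio $\BO{\log d}$, independently of $n$ and of the gaps between scores (Theorem~\ref{thm:point}).

\item We prove lower bounds of $\Omega(\min(d,1/\eps)\log(2+\eps^2d))$ and $\Omega(\log d)$ on these two ratios.
Every deterministic algorithm, including dWedge, Greedy-MIPS and the Threshold Algorithm, has ratio $\Omega(d)$ under both measures, even for crude approximation (Theorems~\ref{thm:lbtime} and~\ref{thm:lbpoint}).
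\end{enumerate}

The proofs use only that a score is a sum of $d$ list entries, so they also cover top-$k$ aggregation by sum.
Unlike in~\cite{FLN}, our algorithms and their competitors may access a list at any rank, as an array permits.

The main observation concerns a depth $m$ slightly above $\opt$.
If the lists had much mass above this depth, their entries could be rearranged into $m$ disjoint top points, and the competitor could not rule out all of them.
Hence the mass is small, and every true top point holds a noticeable share of it.
A second rearrangement argument bounds the sampling variance at smaller depths.

\section{Notation and Preliminaries}\label{sec:background}

Let $d\ge2$ and $y_+=\max(y,0)$.
For a fixed query, the \emph{cell} $(i,j)$ has value
$$v_{ij}=q_jx_{ij}-\min_{h\in[n]}q_jx_{hj}\ge0\enspace.$$
The \emph{score} $z_i=\sum_jv_{ij}$ differs from $\bx_i\cdot\bq$ by a term independent of $i$.
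Let $\tau$ be the $k$th largest score and $\Delta_i=\tau-z_i$.
The \emph{top points} form the set $\Top=\{i:z_i\ge\tau\}$.
Its size $k'$ equals $k$ unless there is a tie.
We fix a set $K\subseteq\Top$ of $k$ points with the largest scores.

A set of $k$ points has \emph{error} at most $\gamma\ge 0$ if no omitted score exceeds a returned score by more than $\gamma$.
We aim for error $\eps\tau$.
On non-negative inputs, $\tau$ is at most the $k$th largest inner product.
In general, $\tau\le2\|\bq\|_1\max_{i,j}|x_{ij}|$.

\subsection{Coordinate Lists and Cost Model}

The index stores each column in sorted order, together with the rank of each point in it.
It takes $\BO{dn\log n}$ time to build.
Reading a column backwards when $q_j<0$, we obtain the list $a_j(1)\ge\cdots\ge a_j(n)=0$ of the values $v_{ij}$.
The order among equal values is arbitrary and is part of the input.

We treat all values $a_j(r)$ as public, so column norms, quantiles and sampling tables are free.
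What is hidden is which point owns which position.
A \emph{probe} asks for the owner of a position in list $j$, or for the rank of a point in list $j$.
Either way it \emph{touches} one cell $(i,j)$ and the point $i$.
All methods named in the introduction fit this model.
When we state a running time, we charge for everything, including public values, with unit cost for arithmetic and random numbers.

An algorithm is \emph{valid} if, on every input, it outputs each $i\in\Top$ with probability at least $2/3$ and each $i\notin\Top$ with probability at most $1/3$.
For the given input, $\opt$ is the minimum expected number of probes of a valid algorithm, and $\optp\le\opt$ is the minimum expected number of distinct points touched.
For fixed public values these are finite linear programs, so the minima exist.
Note that valid algorithms must report ties.
Section~\ref{sec:lbtime} shows that this is necessary.

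\begin{lemma}\label{lem:swap}
Let $i\notin\Top$ and $J\subseteq[d]$.
For $j\in J$, let $h_j$ be a point with $v_{h_jj}>v_{ij}$, and suppose $\sum_{j\in J}(v_{h_jj}-v_{ij})\ge\Delta_i$.
Then, with probability at least $1/3$, a valid algorithm touches one of the cells $(i,j)$, $(h_j,j)$ with $j\in J$.
\end{lemma}
\begin{proof}
Exchange $i$ and $h_j$ in list $j$ for each $j\in J$.
The public values are unchanged.
The score of $i$ becomes at least $\tau$ and no other score grows, so $i$ is now a top point.
The probability that $i$ is output therefore grows by at least $1/3$.
With the same random choices, the two runs agree unless one of the listed cells is touched. \qed
\end{proof}

\begin{lemma}\label{lem:verify}
If $k'=k<n$, then $\opt\le4z/\Gamma$, where $z=\sum_iz_i$ and $\Gamma=\min_{i\notin\Top}\Delta_i$.
\end{lemma}
\begin{proof}
Probe each position $(j,r)$ independently with probability $\min(1,4a_j(r)/\Gamma)$.
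If all owners are as in the given input, output its answer, and otherwise use brute force.
In an input with a different answer, some $i\notin\Top$ has caught up with some point of $\Top$.
One of these two scores has moved by at least $\Gamma/2$, so the positions with a new owner have total value at least $\Gamma/2$.
All of them are missed with probability at most $e^{-2}<1/3$. \qed
\end{proof}

\subsection{Threshold Sampling}

For $t>0$ let $\psi_t(y)=\min(1,y_+/t)$, and let $\psi_0(y)$ be the indicator of $y>0$.
The function $\psi_t$ is non-decreasing and subadditive, and
\begin{equation}\label{eq:scale}
\psi_{t'}(y)\le(t/t')\,\psi_t(y)\qquad\text{for }0<t'\le t\enspace.
\end{equation}
We use threshold sampling~\cite{DLT05} with the following confidence bounds.

\begin{lemma}\label{lem:conf}
Let $0\le y_j\le b_j$, $y=\sum_jy_j$, $g\ge0$ and $L\ge1$.
Select each $j$ independently with probability $\psi_g(b_j)$, and let $\hat y$ be the sum of $y_j/\psi_g(b_j)$ over the selected $j$.
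Put $\sigma=\sqrt{2gL}$, $y^+=(\sqrt{\hat y}+\sigma)^2$ and $y^-=(\sqrt{\hat y}-\sigma)_+^2$.
With probability at least $1-2e^{-L}$,
$$y-4\sigma\sqrt y\le y^-\le y\le y^+\le y+4\sigma\sqrt y+4\sigma^2\enspace.$$
\end{lemma}
\begin{proof}
We have $\E{\hat y}=y$, and each term of $\hat y$ is constant or lies in $[0,g]$.
By the Chernoff and Bernstein bounds~\cite{BLM13}, $y-\sigma\sqrt y\le\hat y\le y+\sigma\sqrt y+\sigma^2$ with probability at least $1-2e^{-L}$.
Then $|\sqrt{\hat y}-\sqrt y|\le\sigma$, which gives all four inequalities. \qed
\end{proof}

\section{Shifted Wedge Sampling for Budgeted Top-$k$ MIPS}

This section first bounds the mass near the top of the lists in terms of $\opt$.
We then use these bounds to analyze sWedge and pWedge.

\subsection{Analysis of the Shifted Lists}

For a \emph{depth} $m\in[n]$, define
$$u_j=a_j(m),\qquad U=\sum_ju_j,\qquad\lambda=\tau-U,\qquad w_{ij}=(v_{ij}-u_j)_+\enspace.$$
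We call $w_{ij}$ the \emph{excess} of a cell.
Fewer than $m$ cells per list have positive excess.
Let
$$P_i=\sum_jw_{ij},\qquad\Phi(t)=\sum_{i,j}\psi_t(w_{ij})\enspace.$$
As in~\cite{FLN}, we have $z_i\le U+P_i$, so every top point has $P_i\ge\lambda$.
The value $\Phi(t)$ is the expected size of a threshold sample of the excesses at threshold $t$.

Fix a valid algorithm attaining $\opt$.
Let $p_{ij}$ be the probability that it touches the cell $(i,j)$, and let $p_i=\sum_jp_{ij}$.
Then $\sum_ip_i\le\opt$.

\begin{lemma}\label{lem:deep}
If $6\,\opt<m\le n-k'$, then $\lambda>0$ and $\Phi(\lambda)<2m$.
\end{lemma}
\begin{proof}
Suppose not.
We split the $md$ cells of rank at most $m$ into $m$ sets, each with one cell per list and total value at least $\tau$.
If $\lambda\le0$, any split works.
Otherwise give each cell the weight $\psi_\lambda(w_{ij})\in[0,1]$, and use a classical balancing rule (see~\cite{CY84}).
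Process the lists one by one, giving heavier cells to the sets that are lighter so far.
The difference between the weights of two sets stays in $[-1,1]$, since each step adds to it a number in $[-1,1]$ of the opposite sign.
The final average weight is $\Phi(\lambda)/m\ge2$, so each set has weight at least $1$.
Its total excess is then at least $\lambda$, and its total value is at least $U+\lambda=\tau$.

By averaging, the probabilities $p_{hj}$ of the cells in some set sum to at most $\opt/m$, and some $i\notin\Top$ has $p_i\le\opt/m$.
Apply Lemma~\ref{lem:swap} to $i$ and the cells $(h,j)$ of this set with $v_{hj}>v_{ij}$.
It gives $1/3\le2\,\opt/m$, a contradiction. \qed
\end{proof}

Lemma~\ref{lem:deep} will reduce the search to $\BO{\opt}$ candidates.
Scoring them all would cost another factor $d$.
The next lemma lets us avoid this.

\begin{lemma}\label{lem:shallow}
Let $m\le6\,\opt$ and $\Delta>0$.
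\begin{enumerate}
\item[(a)] If $i\notin\Top$, $\Delta_i\le\Delta$ and $p_i\le\opt/m$, then $\sum_j\psi_\Delta(u_j-v_{ij})\le18\,\opt/m$.
\item[(b)] If at least $2m$ points $i\notin\Top$ have $\Delta_i\le\Delta$, then $\Phi(\Delta)\le30\,\opt$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i\notin\Top$ with $\Delta_i\le\Delta$, and a rank $r$.
Let $y_j=\psi_\Delta(a_j(r)-v_{ij})$.
Group the lists with $y_j>0$ greedily into $b$ groups whose sums lie in $[1,2)$, and a remainder with sum below $1$.
Lemma~\ref{lem:swap} applies to each group, with the owners of rank $r$ as the $h_j$.
Hence $b/3\le p_i+p^{(r)}$, where $p^{(r)}$ is the sum of the probabilities of the cells of rank $r$.
So $\sum_jy_j\le1+6p_i+6p^{(r)}$, and summing over $r\le m$ gives
\begin{equation}\label{eq:row}
\sum_{r\le m}\sum_j\psi_\Delta(a_j(r)-v_{ij})\le m+6mp_i+6\,\opt\enspace.
\end{equation}
Part (a) follows since $a_j(r)\ge u_j$.
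For (b), sum (\ref{eq:row}) over $2m$ such points.
In each list, at least $m$ of them have $v_{ij}\le u_j$.
Therefore $m\Phi(\Delta)\le2m^2+18m\,\opt\le30m\,\opt$. \qed
\end{proof}

\subsection{sWedge: Nearly Optimal Running Time}

Algorithm~\ref{alg:swedge} takes a budget $S$ and a confidence parameter $L$.
It follows the successive halving scheme from bandit algorithms~\cite{KKS13,Liu19}.
The depth $m$ is tied to the number of remaining candidates.
Each round computes upper confidence bounds $\bar z_i$ on their scores, using the two steps below.

\begin{algorithm}[!t]
\KwData{The lists, the query $\bq$, parameters $L\ge1$ and $S\ge64Ldk$.}
\KwResult{$k$ points and a bound on their error.}
Set $I=[n]$ and $\beta=-\infty$. Let $m$ be the largest power of two at most $S/(64L)$.\\
\Repeat{$m\le S/d$}{
\If{$|I|>20m$}{
Run the wedge step at depth $m$, and set $\bar z_i=P_i^++U$.\\
\If{$|I|\le40m$}{
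Run the basic step, and set $\bar z_i$ by (\ref{eq:ucb}).\\
Score each $i\in I$ exactly, independently with probability $\min(1,S/(dm))$.\label{line:spot}
}
Keep in $I$ the $20m$ points with the largest $\bar z_i$.\\
Raise $\beta$ to the largest discarded $\bar z_i$, if that is larger.
}
Set $m=m/2$.
}
Score all of $I$ exactly. Let $\hat\tau$ be the $k$th largest score of an exactly scored point.\\
Return the $k$ best exactly scored points and the bound $(\beta-\hat\tau)_+$.
\caption{sWedge}
\label{alg:swedge}
\end{algorithm}

\textbf{Wedge step:}
Let $\tilde\Phi(t)=\sum_j\sum_{0\le b<\log_2m}2^b\psi_t(a_j(2^b)-u_j)$.
Since the lists are sorted, $\Phi\le\tilde\Phi\le2\Phi$.
Let $g$ be the least $t\ge0$ with $\tilde\Phi(t)\le2S$.
Then $\Phi(g)\le2S$, and by (\ref{eq:scale}), for $t,A>0$,
\begin{equation}\label{eq:g}
\Phi(t)\le A\le S\quad\Longrightarrow\quad g\le tA/S\enspace.
\end{equation}
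For each list $j$, draw an independent uniform $\xi_j\in(0,1)$, and scan the list from the top while $w_{ij}>\xi_jg$.
Each such cell adds $\max(w_{ij},g)$ to a counter $\hat P_i$, initially zero.
For any fixed $i$, this is the estimator of Lemma~\ref{lem:conf} with $y_j=b_j=w_{ij}$.
We obtain $P_i^+$, with $\sigma=\sqrt{2gL}$.

\textbf{Basic step:}
Let $g'$ be the least $t\ge0$ with $\sum_j\psi_t(u_j)\le S/m$.
Select each column $j$ independently with probability $\psi_{g'}(u_j)$, and read the selected columns of all $i\in I$.
Define
$$Q_i=\sum_j\min(v_{ij},u_j),\quad H_i=\sum_{j:u_j\ge g'}(u_j-v_{ij})_+,\quad N_i=\sum_{j:u_j<g'}(u_j-v_{ij})_+\enspace.$$
Then $z_i=P_i+Q_i$ and $Q_i=U-H_i-N_i$.
We learn $H_i$ exactly.
Lemma~\ref{lem:conf} with $b_j=u_j$ gives $Q_i^+$ and $N_i^-$, with $\sigma'=\sqrt{2g'L}$.
We set
\begin{equation}\label{eq:ucb}
\bar z_i=P_i^++\min\left(Q_i^+,\;U-H_i-N_i^-\right)\enspace.
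\end{equation}

\textbf{Time complexity:}
There are at most $\log_2(2d)$ rounds.
The function $\tilde\Phi$ has at most $d\log_2S\le d\log_2d+S$ terms, and $g$ is found in linear time by repeatedly splitting them at the median.
The same holds for $g'$.
The scans, the basic step and Line~\ref{line:spot} take $\BO{S}$ expected time.
In the first round, all points with a zero counter share the smallest value of $\bar z_i$ and are handled implicitly.
At the end $|I|\le40S/d$.
The total expected time is $\BO{(S+d\log d)\log d}$.

\begin{theorem}\label{thm:time}
Let $\delta\in(0,1)$ and $L=\ln(250k\log_2(2d)/\delta)$.
For any input and any $S\ge64Ldk$, the following holds with probability at least $1-\delta$.
The error of sWedge is at most the bound it reports, and this bound is at most $\eps\tau$ for any fixed $\eps\in[0,1]$ such that
\begin{equation}\label{eq:budget}
S\ge2^{16}L\left(\min(d,1/\eps)\cdot\opt+dk'\right)\enspace.
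\end{equation}
Here $\min(d,1/0)=d$.
\end{theorem}
\begin{proof}
We analyze each round with $|I|>20m$ conditionally on the earlier ones.
Call $i\in I$ \emph{accurate} if all estimates computed for it in the round satisfy the inequalities of Lemma~\ref{lem:conf}.
This fails with probability at most $6e^{-L}$, and an accurate point has $\bar z_i\ge z_i$.

Assume that the points of $K$ are accurate in all rounds.
If the output is not $K$, then a best omitted point lies in $K$.
Either it was scored exactly, and its score is at most $\hat\tau$, or it was discarded, and its score is at most $\beta$.
This proves the first claim.

Now assume (\ref{eq:budget}).
The first round has $m>S/(128L)\ge\max(6\,\opt,k')$.
Every later round has $m>S/d\ge k'$ and $|I|\le40m$.
Since $n\ge|I|>20m$, we always have $m\le n-k'$.

\emph{Rounds with $m>6\,\opt$.}
By Lemma~\ref{lem:deep} and (\ref{eq:g}), $\lambda>0$ and $g\le2\lambda m/S$.
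Hence $\sigma^2\le4\lambda mL/S\le\lambda/16$.
The numbers of cells counted in the different lists are independent, lie in $[0,m]$, and have total mean at most $2S$.
Their sum exceeds $4S$ with probability at most $e^{-2S/(3m)}\le e^{-L}$.
If it does not, subadditivity gives
$$\sum_i\psi_\lambda(\hat P_i)\le\Phi(\lambda)+4Sg/\lambda\le10m\enspace.$$
We always have $\bar z_i\le P_i^++U$.
So $\bar z_i\ge\tau$ implies $\sqrt{\hat P_i}\ge\sqrt\lambda-\sigma\ge\frac34\sqrt\lambda$, and thus $\psi_\lambda(\hat P_i)>1/2$.
At most $20m$ points satisfy this.
Hence all points discarded in this round have $\bar z_i<\tau$.

\emph{Rounds with $m\le6\,\opt$.}
Such a round is not the first, so $S/d<6\,\opt$.
By (\ref{eq:budget}) this forces $\eps>1/d$.
With $\eta=\eps/2$ and $\rho=S/\opt$, we get $\rho\ge2^{15}L/\eta$.
Call $i\in I$ \emph{exceptional} if
\begin{itemize}
\item it is a top point, or
\item it is among the $2m$ best points of $[n]\setminus\Top$, with ties broken arbitrarily, or
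\item $p_i>\opt/m$, or
\item it is not accurate.
\end{itemize}
By Markov's inequality, more than $m$ points are inaccurate with probability at most $240e^{-L}$.
Otherwise at most $5m$ points are exceptional.

Let $i$ be any other point of $I$, and let $\Delta=\max(\Delta_i,\eta\tau)\in(0,\tau]$.
We claim that
\begin{equation}\label{eq:claim}
\bar z_i\le z_i+\Delta/2\enspace.
\end{equation}
Put $\kappa=72/2^{15}$, so that $72L\tau/\rho\le\kappa\Delta$.
Lemma~\ref{lem:shallow}(b) and (\ref{eq:g}) give $g\le30\Delta/\rho$.
Since $P_i\le\tau$ and $\Delta\le\tau$,
$$\sigma^2\le\kappa\Delta,\qquad\sigma^2P_i\le60L\Delta\tau/\rho\le\kappa\Delta^2\enspace.$$
For the basic step, put $R=18\,\opt/m\ge1$ and
$$t=\frac{(\tau+R\Delta)m}{S}=\frac{18}{\rho}\left(\frac\tau R+\Delta\right)\le\frac{36\tau}{\rho}\le\Delta\enspace.$$
Since $u_j\le v_{ij}+(u_j-v_{ij})_+$, Lemma~\ref{lem:shallow}(a) and (\ref{eq:scale}) give
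$$\sum_j\psi_t(u_j)\le z_i/t+R\Delta/t\le S/m\enspace.$$
So $g'\le t\le\Delta$.
Every term of $N_i$ is then at most $\Delta$, and Lemma~\ref{lem:shallow}(a) gives $N_i\le R\Delta$.
Also $Q_i\le\tau$.
Therefore
$$\sigma'^2\le2Lt\le\kappa\Delta,\qquad\sigma'^2\min(Q_i,N_i)\le\frac{36L}{\rho}\left(\frac\tau R\cdot R\Delta+\Delta\cdot\tau\right)\le\kappa\Delta^2\enspace.$$
As $i$ is accurate,
$$\bar z_i-z_i\le4\sigma\sqrt{P_i}+4\sigma^2+4\sigma'\sqrt{\min(Q_i,N_i)}+4\sigma'^2\le8(\sqrt\kappa+\kappa)\Delta<\Delta/2\enspace,$$
which proves (\ref{eq:claim}).

Call $i\notin\Top$ \emph{near} if $\Delta_i<\eta\tau$.
By (\ref{eq:claim}), a point of $I$ that is not exceptional has $\bar z_i\le(1+\eta/2)\tau$, and it has $\bar z_i<\tau$ unless it is near.
So all discarded points have $\bar z_i\le(1+\eta/2)\tau$.
If $I$ has at most $15m$ near points, all discarded points have $\bar z_i<\tau$.
Otherwise call the round \emph{crowded}.
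In a crowded round, Line~\ref{line:spot} scores at least $15S/d\ge15Lk$ near points in expectation.
By the Chernoff bound it scores at least $k$ of them, except with probability $e^{-L}$, and then $\hat\tau\ge(1-\eta)\tau$.

\emph{Conclusion.}
The failure events of a round have total probability at most $(6k+241)e^{-L}\le\delta/\log_2(2d)$.
Suppose that none occurs in any round.
If no round is crowded, then $\beta<\tau$, so all of $K$ survives and $\hat\tau=\tau>\beta$.
If some round is crowded, then $\beta-\hat\tau\le3\eta\tau/2\le\eps\tau$. \qed
\end{proof}

\textbf{Trade-off between budget and error:}
Once $S$ covers the additive term in (\ref{eq:budget}) twice over, the relative error is $\BO{L\cdot\opt/S}$.
It drops to zero at $S=\BO{Ld(\opt+k')}$.
To reach a prescribed $\eps$ without knowing $\opt$, double $S$ until the reported bound is at most $\eps\hat\tau$, and switch to brute force at $S\ge nd$.
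A union bound over the runs adds $\BO{\log\log(nd)}$ to $L$.

\textbf{Comparison to wedge sampling:}
Let $\tau_1>\tau_2$ be the $k$th and $(k+1)$st largest inner products of a non-negative input.
Any answer with $\eps=(\tau_1-\tau_2)/(2\tau_1)$ is exact.
For this $\eps$, Lemma~\ref{lem:verify} gives $\opt/\eps\le8z/(\sqrt{\tau_1}-\sqrt{\tau_2})^2$.
So Theorem~\ref{thm:time} recovers the sample bound of~\cite[Theorem~1]{LP}, up to logarithmic factors and the additive term.
It can also be far better.
Let $k=1$, let $\bq$ be all ones, and let all entries equal $1$, except for one point of twos and one point of zeros.
Then $\opt\le d$, whereas wedge and diamond sampling need $\Omega(n)$ samples to see the best point once.

\textbf{Relation to dWedge:}
Like dWedge, the wedge step reads a prefix of each list.
It differs in the shift $u_j$ and in one random number per list that decides where the prefix ends.
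Theorem~\ref{thm:lbpoint} shows that randomness cannot be avoided.

\subsection{pWedge: Optimal Number of Points for Exact MIPS}

Budgets are often counted in inner products~\cite{Yu17}, and on external storage a whole vector may cost as much as one entry.
We now charge one unit for each distinct point touched.
The benchmark $\optp$ can be much smaller than $\opt$, since the competitor checks $d$ cells at unit cost.
We therefore need a version of Lemma~\ref{lem:deep} that takes its cells from few points.

\begin{lemma}\label{lem:point}
If $12(\optp+1)\ln(4d)\le m\le n-k'$, then $\lambda>0$ and $\sum_i\psi_\lambda(P_i)<36m$.
\end{lemma}
\begin{proof}
Suppose not.
Let $Z$ contain each point independently with probability $\alpha=\ln(4d)/m$.
We claim that, with probability at least $1/2$,
\begin{equation}\label{eq:join}
\sum_j\max_{h\in Z}v_{hj}\ge\tau\enspace.
\end{equation}
Except with probability $de^{-\alpha m}=1/4$, each list has a point of $Z$ among its first $m$ positions.
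This proves the claim if $\lambda\le0$.

Otherwise let $\mu=\sum_i\psi_\lambda(P_i)/m\ge36$.
Scale down the excesses of each point $h$ to values $w'_{hj}\le w_{hj}$ with $\sum_jw'_{hj}=\min(P_h,\lambda)$.
Subsample $Z$ to a set $Z'$ of rate $1/m$, and let $Y=\sum_j\max_{h\in Z'}w'_{hj}$, where an empty maximum is zero.
A point with positive excess in list $j$ is the only such point in $Z'$ with probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$.
Hence $\E{Y}\ge\lambda\mu/e$.
Adding or removing $h$ changes $Y$ by at most $\min(P_h,\lambda)$.
By the Efron--Stein inequality~\cite{BLM13}, the variance of $Y$ is at most $\sum_h\min(P_h,\lambda)^2/m\le\lambda^2\mu$.
Chebyshev's inequality gives
$$\Pr{Y<\lambda}\le\frac{\mu}{(\mu/e-1)^2}\le\frac14\enspace.$$
So with probability at least $1/2$, the left side of (\ref{eq:join}) is at least $U+Y\ge\tau$.

Let $\pi_h$ be the probability that an algorithm attaining $\optp$ touches $h$.
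Choose $i\notin\Top$ with $\pi_i\le\optp/m$.
Whenever (\ref{eq:join}) holds, Lemma~\ref{lem:swap} gives $\pi_i+\sum_{h\in Z}\pi_h\ge1/3$.
Taking expectations over $Z$ yields $1/6\le2\,\optp\ln(4d)/m$, a contradiction. \qed
\end{proof}

Algorithm~\ref{alg:pwedge} is shifted wedge sampling without replacement.
To \emph{open} a point is to probe its $d$ ranks, which gives its score.
Throughout, $\hat\tau$ is the $k$th largest score of an opened point, or $-\infty$ if fewer than $k$ are open.
The clocks depend only on public values, so the algorithm touches only the points it opens.

\begin{algorithm}[!t]
\KwData{The lists, the query $\bq$ and a parameter $L\ge1$.}
\KwResult{All opened points with score at least $\hat\tau$.}
\For{$m=1,2,4,\ldots$}{
If $2m>n$, open all points and stop.\\
Reset the time to $t=0$. Give each position of positive excess at depth $m$ an independent exponential clock whose rate is its excess.\\
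Let $t$ run. When a clock rings at a position whose owner is not yet open, open the owner.\\
Stop as soon as $t\,(\hat\tau-U)\ge L$.\\
Go to the next $m$ once $360Lm$ points have been opened in this phase, or once $\hat\tau\le U$ and all points with $P_i>0$ are open.
}
\caption{pWedge}
\label{alg:pwedge}
\end{algorithm}

\begin{theorem}\label{thm:point}
Let $\delta\in(0,1/3]$ and $L=\ln((k+1)/\delta)$.
Then pWedge is valid, and on every input its output contains $K$ and is contained in $\Top$ with probability at least $1-\delta$.
The expected number of points it touches is
$$\BO{L\left((\optp+1)\log d+k'\right)}\enspace.$$
\end{theorem}
\begin{proof}
In each phase, an unopened point $i$ is opened at rate $P_i$.
Since the clocks are memoryless, we can generate the whole run from independent exponential variables $E_i$ of mean $1$.
Point $i$ is opened when the integral of its rate, over all phases so far, reaches $E_i$.
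Suppose that the algorithm stops with a top point $i$ unopened.
In the last phase $tP_i\ge t(\tau-U)\ge t(\hat\tau-U)\ge L$, so $E_i\ge L$.
This has probability $e^{-L}$.
Hence $K$ and any one further top point are all opened with probability at least $1-\delta$.
In that case $\hat\tau=\tau$, which proves the correctness claims.

Let $m^*=12(\optp+1)\ln(4d)+k'$.
Consider a phase with $m^*\le m\le n/2$, and condition on the earlier phases.
Lemma~\ref{lem:point} applies.
The expected number of points with a clock that rings by time $L/\lambda$ is at most $L\sum_i\psi_\lambda(P_i)<36Lm$.
This number reaches $360Lm$ with probability at most $1/10$.
Except with probability $ke^{-L}\le1/3$, every point of $K$ has a clock that rings by this time.
If both events go well, the stopping rule is met by time $L/\lambda$.
So the algorithm continues past this phase with probability at most $0.44$.
A phase touches $\BO{Lm}$ points, and the expected total is $\BO{Lm^*}\sum_{r\ge0}(2\cdot0.44)^r=\BO{Lm^*}$. \qed
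\end{proof}

\textbf{General inputs:}
Adding a constant to a column does not change the run of pWedge, and Theorem~\ref{thm:point} involves no error scale.
Signs therefore play no role.
A phase takes $\BO{dm(L+\log(dm))}$ time, so the expected running time exceeds the bound of the theorem by a factor $\BO{d\log(dn)}$.

\section{Lower Bounds}

We now show that the ratios above cannot be substantially improved.
All inputs in this section have entries in $\{0,1\}$, the all-ones query and $k=1$, and the hard ones have a unique best point.
Unused columns are zero.
For fixed $d$ and $\eps$, the costs we prove grow without bound, so no additive term in these parameters can absorb them.

\subsection{Number of Probes}\label{sec:lbtime}

\begin{theorem}\label{thm:lbtime}
Let $0\le\eps\le1/4$.
Suppose that, on every input, an algorithm returns a point with error at most $\eps\tau$ with probability at least $2/3$.
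Then there are arbitrarily large inputs on which its expected number of probes is
$$\Omega\left(\min(d,1/\eps)\log(2+\eps^2d)\right)\cdot\opt\enspace.$$
\end{theorem}
\begin{proof}
We use $G\ge\max(10,d)$ groups of $M$ points.
Group $\ell$ is described by a string over $[M]$.
Its $a$th point has a one in column $j$ if the $j$th symbol is $a$, and a zero otherwise.
In each list, position $\ell$ holds the one of group $\ell$, and a fixed block of $M-1$ positions holds the zeros of that group in order.
A probe thus reveals at most one symbol of one string.

One uniformly chosen string is drawn from a distribution $\mu_1$, and the others independently from $\mu_0$.
We will ensure that the only acceptable answer lies in the chosen group, and that no test reading at most $s$ symbols distinguishes $\mu_0$ from $\mu_1$ with advantage above $1/4$.

Let $C$ be the largest expected number of probes on these inputs.
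Cut off the algorithm after $10C$ probes, so that it succeeds with probability at least $2/3-1/10$.
Let $F_\ell$ be the event that it probes group $\ell$ more than $s$ times or returns a point of that group.
If all strings come from $\mu_0$, then $\sum_\ell\Pr{F_\ell}\le1+10C/s$.
The event $F_\ell$ can be decided from at most $s$ symbols of string $\ell$.
Hence $2/3-1/10\le(1+10C/s)/G+1/4$, which gives
\begin{equation}\label{eq:search}
C\ge sG/50\enspace.
\end{equation}

\emph{First construction.}
Let $M=2$, and use $d_0$ columns, where $d_0\le d$ is the largest integer with $\eps d_0<1$.
Under $\mu_1$ all symbols are $1$.
Under $\mu_0$ one uniformly chosen symbol is changed to $2$.
The best score is $d_0$, all others are at most $d_0-1$, and we may take $s=d_0/4$.
The answer is certified by the $d_0$ ones of the best point and one zero of every other point, so $\opt\le3G$.
By (\ref{eq:search}), $C=\Omega(\min(d,1/\eps))\cdot\opt$.
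This proves the theorem when $\eps^2d$ is bounded by a constant.

\emph{Second construction.}
Let $M=\lfloor\eps\sqrt d\rfloor$, which we may now assume to exceed a large constant.
Let $\mu_0$ be uniform on $[M]^d$, conditioned on no symbol occurring more than $(1+\eps)d/M$ times.
For $\mu_1$, choose $a\in[M]$ uniformly, and draw the symbols independently with probabilities $f_a(b)/M$, where
$$f_a(b)=1+5\eps\left(\mathbf 1[b=a]-1/M\right)\enspace.$$
Condition on $a$ occurring at least $(1+3\eps)d/M$ times, and every other symbol at most $(1+\eps)d/M$ times.
Since $f_a(a)\ge1+4\eps$ and $\eps^2d/M\ge M$, Chernoff bounds show that each conditioning removes probability at most $Me^{-\Omega(M)}$.
As $1+\eps<(1-\eps)(1+3\eps)$, only point $a$ of the chosen group is acceptable.

Without the conditioning, the symbols are exchangeable, so a test may as well read the first $s$ of them.
Take $s=\lfloor M\ln M/(50\eps^2)\rfloor$.
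For uniform $b$, we have $\E{f_a(b)f_{a'}(b)}=1+25\eps^2(\mathbf 1[a=a']/M-1/M^2)$.
The $\chi^2$-divergence between the two distributions of $s$ symbols is therefore at most
$$\frac1M\left(1+\frac{25\eps^2}{M}\right)^s\le M^{-1/2}\enspace.$$
So the advantage of a test is at most $M^{-1/4}+2Me^{-\Omega(M)}\le1/4$.
By (\ref{eq:search}), $C=\Omega(GM\eps^{-2}\log M)$.
Lemma~\ref{lem:verify} with $z=Gd$ and $\Gamma\ge2\eps d/M$ gives $\opt\le2GM/\eps$.
Hence $C=\Omega(\eps^{-1}\log M)\cdot\opt$. \qed
\end{proof}

\textbf{Tightness:}
For constant $k$ and $\delta$, the ratio of Theorem~\ref{thm:time} exceeds this bound by a factor $\BO{\log\log d}$ when $d^{-1/3}\le\eps\le1/4$, and by $\BO{\log d\log\log d}$ for smaller $\eps$.
In particular, a ratio $o(d)$ in running time requires approximation.

\textbf{Choice of benchmark:}
Suppose that competitors were allowed to ignore ties or to return an approximate answer.
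In the first construction, a competitor could then guess the best point and check with $d$ probes that no score can be larger.
By (\ref{eq:search}), no finite ratio would be possible.
The same obstacle appears in~\cite[Example~6.3]{FLN}.

\subsection{Number of Points and Deterministic Algorithms}

\begin{theorem}\label{thm:lbpoint}
Let $d\ge4$.
\begin{enumerate}
\item[(a)] Every valid algorithm touches $\Omega(\log d)\cdot\optp$ points in expectation on some arbitrarily large inputs.
\item[(b)] For every deterministic algorithm that returns one point, there are arbitrarily large inputs on which it touches $\Omega(d)\cdot\opt$ points or returns a point of score $\BO{\tau/d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $b=\lfloor\log_2(d+1)\rfloor$, and use one column for each nonzero $y\in\mathbb F_2^b$.
For each label $a\in\mathbb F_2^b$, take $G$ points with entries $a\cdot y \bmod 2$.
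Add one all-ones point $i^*$, so that $n=2^bG+1$.
Choose the names of the points, and the order of equal values in each list, uniformly and independently.

For each outcome, consider the competitor that opens $i^*$, and every other point independently with probability $2/b$.
It uses brute force if an opened point does not have the expected entries, and outputs $i^*$ otherwise.
Suppose that another input with the same public values has a different answer, although $i^*$ is unchanged.
Then some point $i\ne i^*$ has become all ones.
In each column, either $i$ had a one before, or another point has lost a one.
So no nonzero $y$ is orthogonal to the labels of all changed points, and at least $b$ points have changed.
The competitor misses them with probability at most $e^{-2}$.
Thus $\optp\le1+2n/b$.

Now take any valid algorithm, and let $C$ be its expected number of touched points on the random input.
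We reveal all ranks of each point that it touches.
Suppose that it has touched $r$ points and not $i^*$.
By symmetry, $i^*$ is uniform among the untouched names.
Its position in each list is uniform among the untouched positions with its value, of which there are at least $n/2-r$.
So the first $n/50$ touched points include $i^*$ with probability at most $1/24$.
The expected size of the output is at most $1+n/3$.
Therefore
$$\frac23\le\Pr{i^*\text{ is output}}\le\frac{50C}{n}+\frac1{24}+\frac{1+n/3}{0.98\,n}\enspace,$$
and $C=\Omega(n)=\Omega(b)\cdot\optp$ for large $G$.

(b) We may assume that $d$ is even.
Start from an input with $G$ ones per list, owned by $dG$ distinct points, and with $dG$ further all-zero points.
Run the algorithm until it halts or has touched $dG/2$ points.
At least $d/2$ lists still contain a one with an untouched owner.
By exchanges within these lists, move $d/2$ such ones to an untouched all-zero point that has not been returned.
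The run so far is the same on the new input.
There $\tau=d/2$, and all other scores are at most $1$.
So the algorithm touches $dG/2$ points or returns a score of at most $2\tau/d$.
Lemma~\ref{lem:verify} gives $\opt\le4dG/(d/2-1)\le16G$. \qed
\end{proof}

\section{Conclusions}

This paper shows that wedge sampling, once each list is shifted by its value at a common depth, is close to the best use of sorted coordinate lists on every input.
For constant $k$, the best optimality ratio for exact MIPS is $\Theta(\log d)$ when points are counted.
When running time is counted and relative error $\eps$ is allowed, it is $\min(d,1/\eps)$ up to factors polylogarithmic in $d$.
Deterministic methods lose a factor $\Omega(d)$ in both cases.

These results do not compare against other indexes that can be built in near-linear time, such as hash tables.
We have not optimized the constants or run experiments, and the practical value of the shift remains to be measured.

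\end{document}
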